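# Beyond Countable Exceptions: The Squared Geodesic Cost Can Be Non-Identifiable on Whole Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generators on a compact manifold can be trained by driving the velocity field of the Sinkhorn divergence to zero. This requires *identifiability*: a vanishing field must force the model to equal the target. For the squared geodesic cost on round spheres and standard flat tori, Nurgulan et al. (2026) proved identifiability for all but countably many regularization strengths $\varepsilon$. We show that this guarantee does not extend to general compact manifolds, even with "countable" weakened to "measure zero" or "empty interior". For any $0<\varepsilon_0<\varepsilon_1$, we construct a smooth Riemannian metric on a torus for which identifiability fails at **every** $\varepsilon\in[\varepsilon_0,\varepsilon_1]$. The geodesic Gaussian kernel of this metric annihilates a measure whose density has a singularity that moves with $\varepsilon$. The moving singularity lets us solve for the metric by a Nash–Moser iteration.

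## 1 Introduction

RW-Flow (Nurgulan et al., 2026) trains one-step generators on compact manifolds along the Wasserstein gradient flow of a Sinkhorn divergence. Its main theorem says that a cost is identifiable exactly when its Gibbs kernel is injective on signed measures. The squared geodesic cost can fail this test. On $\mathbb S^d$ and $(\mathbb R/2\pi\mathbb Z)^d$, however, it fails for at most countably many $\varepsilon$, so a random choice is almost surely safe. The proof uses an eigenbasis that does not depend on $\varepsilon$, and the authors point out that it does not cover other manifolds.

There is reason to expect the conclusion anyway. The kernel is analytic in $1/\varepsilon$ and, after normalization, becomes an approximate identity as $\varepsilon\to0$. Hence no fixed nonzero measure is annihilated for uncountably many $\varepsilon$. We therefore ask: *is the squared geodesic cost identifiable for a generic $\varepsilon$ on every compact manifold?*

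We show that it is not. The exceptional set of a smooth metric can contain any prescribed compact interval. Thus no bounded randomization of $\log\varepsilon$ guarantees identifiability on all manifolds. To our knowledge, no manifold with an uncountable exceptional set was previously known.

## 2 Background: RW-Flow

Let $(\mathcal M,g)$ be compact and connected, and put $k_\varepsilon=e^{-d_g^2/2\varepsilon}$. The Sinkhorn velocity $V^\varepsilon_{q,p}$ for the cost $\frac12d_g^2$ is the gradient of the difference between the entropic dual potentials of $(q,q)$ and $(q,p)$ (Feydy et al., 2019). It is *identifiable* if $V^\varepsilon_{q,p}\equiv0$ implies $q=p$. Define
$$\Gamma(\mathcal M)=\{\varepsilon>0:\ k_\varepsilon*\sigma=0\text{ for some finite signed measure }\sigma\ne0\}.$$
Nurgulan et al. (2026, Thm. 3.2) show that identifiability fails exactly for $\varepsilon\in\Gamma(\mathcal M)$. Their Prop. 3.3.2 is the countability result above.

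## 3 Intervals of Non-Identifiability

**Theorem 3.1.** *For all $0<\varepsilon_0<\varepsilon_1<\infty$ there is a torus $\mathcal M$ with a $C^\infty$ Riemannian metric such that $[\varepsilon_0,\varepsilon_1]\subset\Gamma(\mathcal M)$. The annihilated measures have $C^2$ densities.*

**Corollary 3.2.** *On this manifold, for every $\varepsilon\in[\varepsilon_0,\varepsilon_1]$ and every $q$ with a positive continuous density, some $p\neq q$ with a positive continuous density satisfies $V^\varepsilon_{q,p}\equiv0$.*

*Proof.* We follow Nurgulan et al. Let $w$ be the symmetric potential of $q$, so that $k_\varepsilon*(e^{w/\varepsilon}q)=e^{-w/\varepsilon}$. If $k_\varepsilon*\sigma=0$, symmetry gives $\int e^{-w/\varepsilon}d\sigma=0$. So $p=q+se^{-w/\varepsilon}\sigma$ is a probability measure for small $s$, and $(w,w)$ are the potentials of $(q,p)$. ∎

We first reduce the problem to an integral operator on a circle (Sec. 3.1), and then to four scalar equations (Sec. 3.2). We solve these to finite order in $\varepsilon$ (Sec. 3.3) and finally on an interval (Sec. 3.4). Proofs of the intermediate results are in App. B.

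### 3.1 Reduction to a Circle

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\ell=x'-x$. Let $\mathcal N$ be the Banach space of real $C^{20}$ functions on $\{|\ell|\le1\}$ with $N(x,x')=N(x',x)=N(x+1,x'+1)$. Each defines a symmetric operator on $\mathbb T$,
$$K_N\sigma(x)=\int_{x-1}^{x+1}N(x,x')\sigma(x')\,dx'.$$

For even $m\geq2$, Nurgulan et al. (2026, App. B.4) compute
$$\int_{-\pi}^\pi e^{-\beta\theta^2}\cos m\theta\,d\theta=\sqrt{\pi/\beta}\,e^{-m^2/4\beta}\Big(1-\int_\beta^\infty\sqrt{\pi/s}\,e^{m^2/4s-\pi^2s}ds\Big).$$
This has a simple zero $\beta_m$, and $\beta_m\to\infty$. Rescaling gives arbitrarily large lengths $L$, each with a $2L$-periodic cosine $\chi_L$, such that
$$\int_{-L}^Le^{-\theta^2/2}\chi_L\,d\theta=0\ne\int_{-L}^L\theta^2e^{-\theta^2/2}\chi_L\,d\theta.\tag{1}$$

Take such lengths $L_1,\dots,L_n$, a function $u\in C^\infty(\mathbb T;\mathbb R^n)$ and a small $\eta>0$. Set
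$$\mathcal M=\mathbb R/2\mathbb Z\times\prod_i\mathbb R/2L_i\mathbb Z,\qquad g=dx^2+\sum_i(1+\eta u_i(x))\,d\theta_i^2,\qquad\varepsilon=\frac1{1+\eta t}.\tag{2}$$
Let $D(x,x',\theta)$ be the squared distance from $(x,0)$ to $(x',\theta)$ in the universal cover. With $\Theta=\prod[-L_i,L_i]$ and $\chi=\prod\chi_{L_i}(\theta_i)$, define
$$N_\eta(t)(x,x')=c(t)\,\eta^{-n}\int_\Theta e^{-(1+\eta t)D(x,x',\theta)/2}\chi(\theta)\,d\theta,$$
where $c(t)$ is any smooth nonvanishing normalization.

To describe the limit $\eta\to0$, define for small $U\in C^\infty(\mathbb T)$
$$\mathcal E(U)(x,x')=\exp\Big(-\min_{\gamma(0)=x,\ \gamma(1)=x'}\int_0^1\big(\tfrac12\dot\gamma^2-U(\gamma)\big)ds\Big).$$
Introduce commuting symbols $y_u$, linear in $u$, and put
$$N[y_{u_1}\cdots y_{u_n}]=\partial_{z_1}\cdots\partial_{z_n}\mathcal E\big(\textstyle\sum z_iu_i\big)\big|_{z=0}.$$
Extend $N[\cdot]$ linearly to polynomials. Since $\mathcal E(U+z)=e^z\mathcal E(U)$ for constant $z$, we may identify the symbol of a constant function with that constant.

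**Lemma 3.3.** *For small $\eta>0$, if $K_{N_\eta(t)}\sigma=0$ then $k_\varepsilon$ annihilates $\sigma(x)\chi(\theta)\,dx\,d\theta$. The kernel $N_\eta(t)$ extends smoothly to $\eta=0$, jointly with any smooth parameters in $u$. Its value there is a nonzero constant times $c(t)N[\prod_i(t+y_{u_i})]$.*

### 3.2 Critical Kernels

The cut locus at $|\ell|=1$ gives $K_N$ a differential part. Extend $N$ slightly beyond the strip, keeping its symmetries. The left side below is antisymmetric in $(x,x')$, so there are periodic functions $a,b$ with
$$N(x,x'+1)-N(x',x+1)=\int_x^{x'}a+\tfrac16b(x)\ell^3+O(\ell^4).\tag{3}$$
Put
$$F_1=a(0),\qquad F_2=a'(0),\qquad F_3=b(0)+\tfrac{99}8a''(0),$$
and let $\mathcal N_0\subset\mathcal N$ be the subspace where all three vanish.

**Definition 3.1.** A kernel $N\in\mathcal N_0$ is *critical* if $a''(0)<0$ and $a<0$ on $\mathbb T\setminus\{0\}$.

The constant $99/8$ produces singularities $x_\pm^{5/2}$. Let $Z=x\partial_x$. On an interval around $0$, define for $m\ge4$
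$$\mathcal S_m=W^{m,1}\oplus\operatorname{span}\{x_\pm^{5/2+j}:0\le j\le m-4\}.$$
Let $\mathcal X$ be the Banach space of periodic $\sigma$ that are $W^{6,1}$ away from $0$ and satisfy, near $0$,
$$\sigma=c_+x_+^{5/2}+c_-x_-^{5/2}+\sigma_{\rm r},\qquad\sigma_{\rm r},\ Z\sigma_{\rm r},\ Z^2\sigma_{\rm r}\in W^{4,1}.$$
Note that $\mathcal X\subset C^2$.

**Lemma 3.4.** *The map $N\mapsto K_N$ is bounded from $\mathcal N_0$ to the operators $\mathcal X\to W^{8,1}(\mathbb T)$. For critical $N$:*

1. *$K_N$ is Fredholm of index zero.*
2. *If $\sigma\in\mathcal X$ and both $N$ and $K_N\sigma$ are smooth, then $\sigma\in\mathcal S_m([-0.9,0.9])$ for all $m$. Continuous or smooth dependence of these data on parameters carries over to each $\mathcal S_m$.*
3. *The positive index $n_+(N)$ of the form $\langle\sigma,K_N\sigma\rangle$ is finite, locally bounded and lower semicontinuous among critical kernels. It is locally constant where $K_N$ is injective on $\mathcal X$.*

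Suppose that $N_*$ is critical with null space $\mathbb R\sigma_*$. Fix a smooth $\phi$ with $\langle\phi,\sigma_*\rangle=1$, and a projection $\Pi:\mathcal N\to\mathcal N_0$ along three smooth kernels. By symmetry and Lemma 3.4, the range of $K_{N_*}$ is $\sigma_*^\perp$. So for $N$ near $N_*$ the system
$$K_{\Pi N}\sigma=\mu\phi,\qquad\langle\phi,\sigma\rangle=1$$
has a unique solution $(\sigma,\mu)\in\mathcal X\times\mathbb R$, analytic in $N$. Differentiating and pairing with $\sigma$ gives
$$\delta\mu=\langle\sigma,K_{\delta N}\sigma\rangle+\text{a linear combination of }\delta F_1,\delta F_2,\delta F_3.\tag{4}$$

For a family $N(t)$, we let the singular point move to $x=t$. Put
$$N^t=N(t)(t+\cdot,t+\cdot),\qquad F(t)=(F_1,F_2,F_3,\mu)(N^t).$$
Whenever $F(t)=0$, the operator $K_{N(t)}$ has a null vector. We also use the equivalent system
$$\Phi(t)=\Big(a,\ \partial_ta,\ b+\tfrac{99}8\partial_t^2a,\ \mu(N^t)\Big),$$
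where $a(t,x)$ and $b(t,x)$ belong to $N(t)$, and we set $x=t$ after differentiating. The two are related by
$$F_1=\Phi_1,\qquad F_2=\Phi_1'-\Phi_2,\qquad F_3=\Phi_3+\tfrac{99}8(\Phi_1''-2\Phi_2').\tag{5}$$

### 3.3 Degeneracy to Finite Order

We start at $\eta=0$. For $x\ne x'$, formula (10) below gives a density $\Omega[\Psi]$ with
$$N[\Psi y_u]=\int_x^{x'}\Omega[\Psi](x,x',z)\,u(z)\,dz.$$
It is smooth apart from a pole at $\ell=0$. Using the finite part defined in App. A, set
$$A[\Psi]=2\Omega[\Psi](0,1,0),\qquad Q[\Psi]=\mathrm{f.p.}\int_{-1}^1\Omega[\Psi](0,x,0)\,\sigma(x)\,dx.$$

**Proposition 3.5.** *There are a product $\Psi=\prod y_{u_i}$ and smooth functions $U_1,\dots,U_4$ such that $N_*=N[\Psi]$ is critical and:*

1. *its null space is spanned by some $\sigma$ with $c_+\ne0$;*
2. *the map $\rho\mapsto(F_1,F_2,F_3,\mu)\big(N[\Psi(1+\sum_l\rho_ly_{U_l})]\big)$ has invertible derivative at $0\in\mathbb R^4$;*
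3. *some linear combination $\Psi'$ of the cofactors $\Psi/y_{u_i}$ satisfies $A[\Psi]Q[\Psi']\ne A[\Psi']Q[\Psi]$.*

Now fix $\eta>0$ with $N_\eta(0)$ near $N_*$, and vary $u$. Let $\gamma(x,x',\theta,s)$, $0\le s\le1$, be the first coordinate of the geodesic from $(x,0)$ to $(x',\theta)$. The first variation of energy gives
$$\delta N_\eta=\int_\Theta\int_0^1\omega(x,x',\theta,s)\cdot\delta u(\gamma(x,x',\theta,s))\,ds\,d\theta\tag{6}$$
with $\omega$ smooth. Write $\sigma_t=\sigma(N^t)$, and define at $t=0$
$$Q=\int_\Theta\int_{-1}^1\frac{\sigma_0(x)\,\omega(0,x,\theta,0)}{\partial_s\gamma(0,x,\theta,0)+i0}\,dx\,d\theta\in\mathbb C^n.$$

Let $\|\cdot\|_s$ be the norm of $H^s(\mathbb T)$. A function is *tame* if its derivatives of order $j$ are $O(1+\|u\|_{j+d})$ for $u$ in a small $H^d$ ball. Here $d$ is an **absolute** constant, which we may enlarge finitely often. All other constants may depend on the geometry.

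**Lemma 3.6.** *For small $|t|$ and $j\le3$,*
$$\delta\Phi_j(t)=M_j(t)\cdot\delta u(t)+\int_{\mathbb T}S_j(t,z)\cdot\delta u(z)\,dz$$
*with $M_j,S_j$ real and tame. For a fixed smooth $e:\mathbb T\to\mathbb R^n$ and $\delta u=ve$,*
$$\langle\sigma_t,K_{\delta N^t}\sigma_t\rangle=\operatorname{Op}(\mathsf p)v(t):=\sum_{\xi\in2\pi\mathbb Z}\mathsf p(t,\xi)\hat v(\xi)e^{i\xi t},$$
*where*
$$|\partial_t^j\mathsf p|\le C_j\sum_{r=0}^j(1+\|u\|_{j-r+d})\langle\xi\rangle^{-9/2+(r-2)_+}.\tag{7}$$
*The functions $\langle\xi\rangle^{9/2}\mathsf p$ and $\langle\xi\rangle^{9/2}\partial_t\mathsf p$ are uniformly Lipschitz in $u\in H^d$. As $\xi\to+\infty$,*
$$\xi^{9/2}\mathsf p(0,\xi)\to2i\hat c\,Q\cdot e(0),\qquad\hat c=\tfrac{15\sqrt\pi}{8}\big(e^{7\pi i/4}c_++e^{-7\pi i/4}c_-\big).\tag{8}$$

Since $c_\pm$ are real, $c_+\neq0$ implies $\hat c\ne0$. The singularity therefore lets the metric near $x=t$ control $\mu(N^t)$ with only a finite loss of derivatives.

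**Proposition 3.7.** *For every $m$ there is a metric (2) with $\eta>0$ such that $\Phi(t)=O(t^m)$, $c_+(\sigma_0)\ne0$, and $M_1(0),M_2(0),M_3(0),Q$ are linearly independent over $\mathbb C$.*

### 3.4 Degeneracy on an Interval

**Proposition 3.8.** *If $m$ exceeds an absolute constant, a small smooth change of $u$ in Proposition 3.7 makes $\Phi$ vanish on a neighborhood of $t=0$.*

*Proof of Theorem 3.1.* By Proposition 3.8, (5) and Lemma 3.3, some torus has an exceptional set containing an interval around $1$. Multiplying its metric by a constant multiplies $\Gamma$ by that constant. Finitely many rescaled intervals cover $[\varepsilon_0,\varepsilon_1]$. Take the Riemannian product of the corresponding tori. Its kernel $k_\varepsilon$ is a tensor product, so it annihilates a null measure of one factor times the volume measures of the others. ∎

## 4 Related Work

**Identifiability of velocity fields.** He et al. (2026) and Lee and Chun (2026) study identifiability of Euclidean drifting fields. Esteban-Casadevall et al. (2026) treat kernel-gradient fields on manifolds. The closest work is Nurgulan et al. (2026). We use their criterion, and their degenerate circles are the fibers in (2).

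**Geodesic Gaussian kernels.** Feragen et al. (2015), Da Costa et al. (2023) and Li (2023) give obstructions to positive definiteness. These results produce negative eigenvalues, which are compatible with identifiability. Theorem 3.1 requires an exact zero eigenvalue throughout an interval.

**Smooth counterexamples and tools.** Boman (1993) constructed a non-injective Radon transform by adjusting a smooth weight, which is a conceptual precedent for adjusting a metric. Our tools are classical: Frobenius expansions, Lyapunov–Schmidt reduction, parametric transversality, endpoint asymptotics (Erdélyi, 1956) and the Nash–Moser theorem (Hamilton, 1982; Saint Raymond, 1989).

## 5 Conclusion

Generic identifiability of the squared geodesic cost needs hypotheses beyond smoothness and compactness. Our tori have dimension $O(1+\log(\varepsilon_1/\varepsilon_0))$, with a constant that we do not compute. We leave open whether an interval can occur on a surface or for an analytic metric, and whether $\Gamma$ can equal $(0,\infty)$.

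# Appendix

App. A records conventions, and App. B proves the results of Sec. 3 in order.

## A Notation

| Symbol | Meaning |
|---|---|
| $x_\pm$, $\langle\xi\rangle$ | $\max(\pm x,0)$ and $(1+\xi^2)^{1/2}$ |
| $\bar U$ | average of $U$ between $x$ and $x'$ |
| $J$ | the interval $[-0.9,0.9]$ |
| $E$ | the operator $(Z-\frac52)(Z+\frac{15}2)$ |
| $W_1\odot W_2$ | for disjoint supports, the kernel in $\mathcal N$ equal to $W_1(x)W_2(x')$ when $0\le\ell\le1$ |

The operator of $W_1\odot W_2$ is $\sigma\mapsto W_1\langle W_2,\sigma\rangle+W_2\langle W_1,\sigma\rangle$.

For $h\in\mathcal S_m$ near $0$ with $m>r+1$, we define $\mathrm{f.p.}\int hx^{-r}dx$ by pairing the regular part of $h$ with $(x+i0)^{-r}$, and by analytic continuation in the exponent for the half-integer powers. This is continuous in $h$ and depends only on the function $hx^{-r}$.

Products, compositions, local inverses and solutions of ordinary differential equations preserve tameness (Hamilton, 1982, Part II). The geodesic data of (2) are therefore tame. These estimates use sup norms, so the loss $d$ does not depend on $n$.

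## B Proofs

### B.1 Proof of Lemma 3.3

On bounded ranges of $(\ell,\theta)$, the function $D$ is smooth for small $\eta$ and tends smoothly to $\ell^2+|\theta|^2$. It is even in each $\theta_i$ and has the symmetries of $\mathcal N$. In particular $D(x,x+1,\theta)=D(x,x-1,\theta)$.

A shortest lift lies within $o(1)$ of the box $[-1,1]\times\Theta$. Near each face $D$ increases strictly outward, and its values on opposite faces agree. So a lift outside the box can be shortened by a translation, and $d_g^2=D$ on the box. By evenness, applying $k_\varepsilon$ to $\sigma\chi\,dx\,d\theta$ gives a multiple of $\chi K_{N_\eta(t)}\sigma$.

Minimizing the energy over the $\theta$-components of a path gives
$$D=|\theta|^2+\min_\gamma\Big[\int\dot\gamma^2+\sum_iz_iT_i(\gamma,\eta)\Big],\qquad z_i=\eta\theta_i^2,$$
where $1+\eta T_i=\big(\int(1+\eta u_i(\gamma))^{-1}\big)^{-1}$. Thus $T_i(\gamma,0)=\int u_i(\gamma)$. For small $z$ the minimization is uniformly convex. Hence
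$$e^{-(1+\eta t)D/2}=e^{-|\theta|^2/2}H(z,\eta),\qquad H(z,0)=\mathcal E\big(-\tfrac12\textstyle\sum z_i(t+u_i)\big),$$
with $H$ smooth in all variables. By (1), any term independent of some $z_i$ integrates to zero. We may therefore replace $H$ by its mixed difference
$$z_1\cdots z_n\int_{[0,1]^n}(\partial_1\cdots\partial_nH)(r_1z_1,\dots,r_nz_n,\eta)\,dr.$$
This exhibits the factor $\eta^n$, and the second half of (1) gives the limit. ∎

### B.2 Proof of Lemma 3.4

Near the diagonal of $\mathbb T^2$, the kernel of $K_N$ is a $C^{20}$ function minus $\frac12\operatorname{sgn}(\ell)$ times (3). Hence
$$\partial^4K_N\sigma=-a\sigma''-3a'\sigma'-(3a''+b)\sigma+R\sigma.$$
Here and below, $R$ denotes an integral operator whose kernel is regular up to each side of the diagonal. Such an operator gains one derivative, because $(R\sigma)'$ is a multiple of $\sigma$ plus a term of the same type.

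For $N\in\mathcal N_0$, the leading differential part at $0$ is $-\frac12a''(0)E$. It kills $x_\pm^{5/2}$, which proves boundedness. For critical $N$, dividing by $-a/x^2$ gives on $J$
$$E\sigma=x(f_1Z\sigma+f_0\sigma)+R\sigma+f_2\,\partial^4K_N\sigma,\tag{9}$$
with regular coefficients and $f_2>0$.

**Part 1.** The operator $h\mapsto\int_0^1r^{\nu-1}h(rx)\,dr$ is a right inverse of $Z+\nu$. If $\nu+m>1$, it is bounded on $W^{m,1}$ functions with zero $(m-1)$-jet at $0$. Also, $E$ is invertible on polynomials and on $x_\pm^{5/2+j}$ for $j\ge1$. So $E$ has a bounded right inverse on the functions of $\mathcal S_m$ with no $x_\pm^{5/2}$ term, and the solution has $Z\sigma,Z^2\sigma\in\mathcal S_m$. The bounded solutions of $E\sigma=0$ are spanned by $x_\pm^{5/2}$.

Work on $[-\frac12,\frac12]$ without periodicity. There $E:\mathcal X\to W^{4,1}$ has index $2$. The terms $x(f_1Z+f_0)$ and $R$ are compact, since they map $\sigma_{\rm r}$ into $W^{5,1}$. Periodicity imposes six conditions on the domain and four on the target. The index of $\partial^4K_N$ is thus $2-6+4=0$, and $\partial^4:W^{8,1}(\mathbb T)\to W^{4,1}(\mathbb T)$ also has index zero.

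**Part 2.** If $\sigma,Z\sigma,Z^2\sigma\in\mathcal S_m$, the right side of (9) has its derivative in $\mathcal S_m$. It therefore lies in $\mathcal S_{m+1}$ and has no $x_\pm^{5/2}$ term. Apply the right inverse and induct. Each step is a bounded linear operation, so parameter dependence is preserved.

**Part 3.** Write $\sigma=w-w''$. The same description of the kernel gives
$$-\langle\sigma,K_N\sigma\rangle=\int\big(|a|w'^2+b(0)w^2\big)+\int(b-b(0)-2a)w^2+\langle w,Rw\rangle.$$
Let $\mathcal H\subset L^2$ be the completion of $C^\infty(\mathbb T)$ under $\int(w^2+\sin^2(\pi x)w'^2)$. The first term is coercive on $\mathcal H$, since $b(0)>0$. The second is compact because its coefficient vanishes at $0$, and so is the third. The form is norm-continuous in $N$. This gives finiteness, local boundedness and lower semicontinuity, and local constancy wherever the form is nondegenerate.

A null vector $w\in\mathcal H$ is $L^2$-orthogonal to $(1-\partial^2)K_N\mathcal X$. If $K_N$ is injective, Part 1 shows that this space is $W^{6,1}$, so $w=0$. ∎

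### B.3 Proof of Proposition 3.5

**Step 1: a partition formula.** For $\ell\neq0$ and small $U$, conservation of energy identifies $-\log\mathcal E(U)$ with the critical value near $\nu=\ell$ of
$$\int_x^{x'}\nu\sqrt{1-2U/\nu^2}\,dz-\nu^2/2.$$
Expand the integrand as $\nu-\sum_{r\geq1}f_r(\nu)U^r/r!$, where $f_r$ is a positive multiple of $\nu^{1-2r}$. Then
$$N[y_{u_1}\cdots y_{u_n}]=\sum_\pi\kappa_\pi(\ell)\prod_{B\in\pi}\int_x^{x'}\prod_{i\in B}u_i.\tag{10}$$
The sum runs over partitions of $\{1,\dots,n\}$. For block sizes $r_1,\dots,r_j$,
$$\kappa_{r_1,\dots,r_j}=\partial_{\iota_1}\cdots\partial_{\iota_j}\exp\Big(-\operatorname{crit}_\nu\big[\ell\nu-\nu^2/2-\textstyle\sum_i\iota_if_{r_i}(\nu)\big]\Big)\Big|_{\iota=0}.$$
This is $e^{-\ell^2/2}$ times a Laurent polynomial. In particular,
$$N[y_U]=e^{-\ell^2/2}\bar U,\qquad N[y_Uy_W]=e^{-\ell^2/2}\big(\bar U\bar W+(\overline{UW}-\bar U\bar W)/\ell^2\big).$$

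In $\kappa_{1,1,r}$, the last derivative produces the factor $f_r$ at the critical point. The other two move that point at nonzero speed, since $f_1'\neq0$. So $\kappa_{1,1,r}$ is a fixed second-order differential operator, with nonvanishing leading coefficient, applied to $f_r$. By the Weierstrass theorem, the $\kappa_{1,1,r}$ with $r\ge3$ span a dense subspace of $C^\infty(I)$ for each compact interval $I\subset(0,1]$.

**Step 2: a path along which the index changes.** For an integer $h\ge3$ and $|s|<2$, let
$$U_0=2-\tfrac{56}{99\pi^2}\sin^2\pi x-(\alpha-s\cos2\pi hx)\sin^4\pi x.$$
The constant $\alpha=\frac83(1-\frac{28}{99\pi^2})>2$ makes the mean equal to $1$. For $N[y_{U_0}]$, formula (3) gives
$$a=2e^{-1/2}(U_0-2),\qquad b=e^{-1/2}(24U_0-20),$$
so this kernel is critical.

At $s=1$, take points $x_i\in h^{-1}\mathbb Z$ converging to any finite set of distinct points of $(0,1)$ as $h\to\infty$. On the dipoles $\delta_{x_i}-\delta_{x_i+1/h}$, the matrix of the form is $\operatorname{diag}(2\sin^4\pi x_i)+o(1)$. Hence $n_+\to\infty$. Fix $h$ so that $n_+$ at $s=1$ exceeds its local upper bound at $s=0$. By Lemma 3.4, every sufficiently close path of critical kernels contains a non-injective one.

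For $N[y_{U_0}y_U]$ we have $a=2e^{-1/2}U_0U+O(\|U\|_{L^1})$ in $C^2$, and $b(0)=\text{const}\cdot U(0)+O(\|U\|_{L^1})$. Choose $U_1,U_2,U_3$ with 2-jets $1,x,x^2$ at $0$ and small $L^1$ norms. Then the matrix $F_i(N[y_{U_0}y_{U_j}])_{i,j\le3}$ is invertible for all $s$.

Approximate these three functions by trigonometric polynomials of widely separated degrees, and choose a fourth such polynomial $U_4$. The ten functions in
$$\mathcal G=\{1,U_0\}\cup\{U_j,\ U_0U_j:1\le j\le4\}$$
then have distinct degrees, so they are linearly independent on every arc.

**Step 3: available perturbations.** Fix $s$ and points $x_1\ne x_2$ of $\mathbb T$. Let $W_i$ be smooth and supported sufficiently near $x_i$. We claim the following about real polynomials $P$.

- **(a)** Some sequence of $P$ has $N[y_{U_0}P]\to W_1\odot W_2$ in $\mathcal N$.
- **(b)** Some sequence has $N[y_{U_0}P]\to0$, $N[y_{U_0}y_{U_j}P]\to0$ for $1\le j\le3$, and $N[y_{U_0}y_{U_4}P]\to W_1\odot W_2$.
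- **(c)** For each null vector $\sigma\ne0$, some $P$ has $A[y_{U_0}P]=0\ne Q[y_{U_0}P]$.

Take disjoint arcs $I_1,I_3,I_2$ in this cyclic order, with $W_i$ supported in $I_i$. Assume first that $W_1,W_2$ are *balanced*, meaning $W_i'\perp\mathcal G$. Let $G_*=U_0$ for (a), and $G_*=U_0U_4$ for (b). Choose $v\in C_c^\infty(I_3)$ with $\int vG_*=1$ and orthogonal to the rest of $\mathcal G$.

Write $v=\zeta_1\cdots\zeta_r$ with $\zeta_j\in C_c^\infty(I_3)$. Put $v_j=\zeta_je^{i\xi x}$ for $j<r$ and $v_r=\zeta_re^{-i(r-1)\xi x}$. Let $P$ be the real part of
$$y_{W_1'}\,y_{W_2'}\,y_{v_1}\cdots y_{v_r}.$$

Apply (10) with $x<x'\le x+1$. A block containing functions from two different arcs vanishes. By balance, the block of $W_i'$ vanishes unless an endpoint lies in $I_i$. The interval must also meet $I_3$, so $x\in I_1$ and $x'\in I_2$. As $\xi\to\infty$, a block containing some but not all of the $v_j$ tends to zero. A block containing all of them vanishes unless its other members multiply to $G_*$.

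So the kernels required to tend to zero do so. The remaining one tends to $-\kappa(\ell)W_1(x)W_2(x')$, where $\kappa=\kappa_{1,1,r+1}$ in (a) and $\kappa=\kappa_{1,1,r+2}$ in (b). By Step 1, linear combinations and limits let us replace $-\kappa$ by any smooth function.

To remove the balance assumption, let $x_1<x_2<x_1+1$ and suppose $W_i$ is supported within $\delta$ of $x_i$. By independence of $\mathcal G$, we can balance $W_1$ and $W_2$ by adding functions supported in $(x_1-6\delta,x_1-5\delta)$ and $(x_2+5\delta,x_2+6\delta)$. A multiplier equal to $1$ for $\ell\le x_2-x_1+2\delta$ and to $0$ for $\ell\ge x_2-x_1+4\delta$ removes the added terms. This proves (a) and (b).

For (c), omit $y_{W_1'}$, take $G_*=U_0$ and $0\in I_1$, and choose a balanced $W_2\neq0$ supported where $\sigma\ne0$. Then $\Omega[y_{U_0}P](0,x,0)$ is supported in $I_2\subset(0,1)$, and it approximates any smooth multiple of $W_2$. This gives (c).

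**Step 4: a generic crossing.** By polarization, any finite list of the polynomials above lies in the span of finitely many powers $y_{w_j}^r$ with $1\le r<m$. Put
$$\Psi(s,\lambda)=y_{U_0}\Big(1+\sum_{l\le3}\rho_ly_{U_l}\Big)\prod_jG_j,\qquad G_j=1+\sum_{r=1}^m\lambda_{jr}y_{w_j}^r.$$
By Step 2 and the implicit function theorem, a smooth $\rho(s,\lambda)$ with $\rho(s,0)=0$ keeps $N[\Psi]$ critical. Write $K=K_{N[\Psi]}$.

Let $\mathcal J(s,\lambda,\sigma)$ be the $4\times4$ determinant whose columns are $(F_1,F_2,F_3,\langle\sigma,K_\bullet\sigma\rangle)$ evaluated on the kernels $N[\Psi y_{U_l}]$. Define
$$\mathcal Z=\{(s,\lambda,\sigma):K\sigma=0,\ \|\sigma\|_{L^2}=1\}.$$
By the Fredholm property, its part $\mathcal Z_0$ over $s\in[0,1]$, $\lambda=0$ is compact. For the same reason, points of $\mathcal Z$ with $s\in[0,1]$ approach $\mathcal Z_0$ as $\lambda\to0$.

We claim that, for a suitable list, both
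$$(K\sigma,\|\sigma\|_{L^2}^2,c_+)\qquad\text{and}\qquad(K\sigma,\|\sigma\|_{L^2}^2,\mathcal J)$$
are submersions along $\mathcal Z_0$. Their $\sigma$-derivatives have closed ranges of finite codimension. By compactness, it suffices to show at each point that a functional $(\tau,c_1,c_2)$ annihilating all $\sigma$-directions and all $P$-directions is zero. Along the sequences (a) and (b), the variation of $\rho$ tends to zero.

For the second map, use (b). It leaves the first two components unchanged in the limit, and changes $\mathcal J$ by a nonzero multiple of $\langle W_1,\sigma\rangle\langle W_2,\sigma\rangle$. So $c_2=0$. For either map, (a) now gives
$$\langle\tau,W_1\rangle\langle\sigma,W_2\rangle+\langle\sigma,W_1\rangle\langle\tau,W_2\rangle=0.$$
Choosing $x_2$ where $\sigma\ne0$ shows that the distribution $\tau$ is locally a constant multiple of $\sigma$. Then $\tau(x)\sigma(x')=-\sigma(x)\tau(x')$ everywhere by continuity, and $x=x'$ gives $\tau=0$. The $\sigma$-directions finally give $c_1=c_2=0$. This proves the claim.

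Since $A[y_{U_0}]=4e^{-1/2}$, statement (c) and compactness let us enlarge the list so that, at each point of $\mathcal Z_0$, some listed $P$ satisfies
$$A[y_{U_0}]Q[y_{U_0}P]\ne A[y_{U_0}P]Q[y_{U_0}].\tag{11}$$

Near $\mathcal Z_0$, the subsets $\{c_+=0\}$ and $\{\mathcal J=0\}$ of $\mathcal Z$ are manifolds of dimension $\dim\lambda-1$. Their projections to $\lambda$ have measure zero. The $\lambda$ for which every $G_j$ has $m$ distinct real roots form an open set accumulating at $0$. Choose a small such $\lambda$ outside both projections. Then $\Psi$ is a product of symbols of real functions.

Step 2 gives an $s\in[0,1]$ with a null vector. Every nonzero null vector has $c_+\ne0$, so the null space is one-dimensional. This is Part 1. Part 2 follows from $\mathcal J\ne0$ and (4). The cofactors of the linear factors of $G_j$ span all $\Psi y_{w_j}^r/G_j$ with $r<m$. These tend to $y_{U_0}y_{w_j}^r$ as $\lambda\to0$, so Part 3 follows from (11) and Lemma 3.4(2). ∎

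### B.4 Proof of Lemma 3.6

**The first three equations.** For $|\ell|\ge\frac18$, the coordinate $\gamma$ is monotone. So (6) becomes $\delta N=\int_x^{x'}\Omega(x,x',z)\cdot\delta u(z)\,dz$. The momenta $\nu_i=(1+\eta u_i)\dot\theta_i$ are conserved, and
$$\dot\gamma^2=D-\sum_i\nu_i^2/(1+\eta u_i(\gamma)).$$
Hence $\Omega$ extends periodically in $z$. When $x'=x+1$, the equations determining $(D,\nu)$ are integrals over a full period, so $\Omega(x,x+1,z)=\Omega_0(z)$ is independent of $x$.

The variation of the left side of (3) is thus
$$\int_x^{x'}\big[\Omega(x,x'+1,z)+\Omega(x',x+1,z)\big]\cdot\delta u\,dz$$
plus an integral over $\mathbb T$ with a smooth antisymmetric kernel. By symmetry, the bracket equals $2\Omega_0(z)+O(\ell^2)$. So both $\delta a$ and $\delta b$ are multiplication operators plus smoothing operators, as claimed.

**Regularity of $\sigma_t$.** We have
$$\|Z^l\partial_t^j\sigma_t\|_{\mathcal S_4(J)}\le C_{j,l}(1+\|u\|_{j+l+d}).\tag{12}$$
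For $l\le2$, this is the chain rule for the analytic map $N\mapsto\sigma\in\mathcal X$. For larger $l$, apply $Z^{l-2}\partial_t^j$ to (9) and induct.

For compactly supported or periodic $h\in\mathcal S_4$, we will use
$$\Big|\int he^{i\xi x}dx\Big|\le C\|h\|_{\mathcal S_4}\langle\xi\rangle^{-7/2},\qquad\xi^{7/2}\int he^{i\xi x}dx\to\hat c(h).\tag{13}$$
This follows from the Fourier transforms of $x_\pm^{5/2}$ and four integrations by parts on the regular part.

Translate by $t$, and absorb $e$ into $\omega$ and $\Omega$. Use an even cutoff in $\ell$ to split $\delta N$ into a far part, supported in $|\ell|\ge\frac18$, and a near part, supported in $|\ell|<\frac14$.

**The far part.** With the cutoff included in $\Omega$, its contribution is $\int_{\mathbb T}W(z)v(t+z)\,dz$, where
$$W(z)=2\iint_{x<z<x'<x+1}\sigma(x)\sigma(x')\Omega(x,x',z)\,dx\,dx'.$$
Differentiation gives $W'=2\sigma Q_{\rm far}+\widetilde W$. Here $\widetilde W$ has the same form as $W$, and
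$$Q_{\rm far}(z)=\int_{z-1}^{z+1}\Omega(z,x',z)\sigma(x')\,dx'.$$
Since $\sigma\in W^{3,1}$, repeated differentiation shows $Q_{\rm far},\widetilde W\in W^{4,1}$. Hence $W'-2Q_{\rm far}(0)\sigma\in W^{4,1}$. By (13), this part satisfies (7) and contributes $2i\hat cQ_{\rm far}(0)$ to (8).

**The near part.** Reversing geodesics, we may integrate over $s\le\frac12$ and double the result. A periodic partition of unity restricts $x$ to $|x|<\frac58$, so $x,x'\in J$. For fixed $(t,\theta,s)$, put
$$Y=\gamma(x,x')-\gamma(0,x'),\qquad Y'=\frac{\gamma(0,x')-\gamma(0,0)}s,\qquad\beta=\frac{\gamma(0,0)}s.$$
Because $\gamma=(1-s)x+sx'+s(1-s)O(\eta)$, this change of variables is smooth and tame up to $s=0$. It satisfies $x=Ym_1(Y,Y')$ and $x'=Y'm_2(Y')$ with $m_1,m_2>0$. The contribution to $\mathsf p$ is
$$2\int_\Theta\int_0^{1/2}e^{i\xi s\beta}\iint\sigma(Ym_1)\,\sigma(Y'm_2)\,\tilde\omega\,e^{i\xi Y+i\xi sY'}\,dY\,dY'\,ds\,d\theta,$$
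with $\tilde\omega$ tame and compactly supported.

Derivatives of $\sigma(Ym_1)$ in $t$, $s$ or $Y'$ involve only the quantities in (12). The same holds for derivatives of $\sigma(Y'm_2)$ in $t$ or $s$. Apply (13) first in $Y$, with four $Y'$-derivatives, and then in $Y'$. The $j$th $t$-derivative of the inner double integral is therefore
$$O\big((1+\|u\|_{j+d})\langle\xi\rangle^{-7/2}\langle s\xi\rangle^{-7/2}\big).$$

Derivatives of $e^{i\xi s\beta}$ produce factors $(s\xi)^r$. Each such factor uses one derivative, which lowers the order of the tame coefficient by one. Since
$$\int_0^{1/2}|s\xi|^r\langle s\xi\rangle^{-7/2}ds\le C_r\langle\xi\rangle^{-1+(r-2)_+},$$
we obtain (7). Differentiating along a segment in $u$, and at most once in $t$, requires only $r\le2$. This gives the Lipschitz claim.

Finally, substitute $s=\tau/\xi$. At $s=0$ we have $Y=x$ and $\beta+Y'=\psi(x'):=\partial_s\gamma(0,x',\theta,0)$. By dominated convergence, the contribution to (8) is
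$$2\hat c\int_\Theta\int_0^\infty\!\!\int\sigma\,\omega\,e^{i\tau\psi}\,dx'\,d\tau\,d\theta=2i\hat c\int_\Theta\int\frac{\sigma\,\omega}{\psi+i0}\,dx'\,d\theta,$$
where $\omega=\omega(0,x',\theta,0)$ includes the cutoff. Since $\Omega(0,x',0)=\int_\Theta\omega/\psi\,d\theta$ in the far region, the two parts add up to (8). ∎

### B.5 Proof of Proposition 3.7

**Step 1: tuning at $\eta=0$.** Replace each factor $y_{u_i}$ from Proposition 3.5 by $t+y_{u_i}$. Append the factors $1+t$, $1+t/2$ and $1+t/3$. For each $j=0,\dots,m+1$, append two copies of
$$1+\frac{(-r_j)^j}{1+t/r_j}\,y_U,\qquad U=\sum_l\rho_lU_l,$$
each copy with its own $\rho\in\mathbb R^4$. Up to a scalar function of $t$, every factor has the form $t+y_u$. Call the product $\Psi(t)$.

We arrange inductively that the $j$-jet of $F$ at $0$ vanishes, and that it has invertible Jacobian in the first copies and also in the second copies. For $j=0$, take $r_0=1$ and $\rho=0$.

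For $j\ge1$, the $j$-jet of the new factor is $1+y_U\sum_{i\le j}(-r_j)^{j-i}t^i$. This is smooth at $r_j=0$, where it equals $1+t^jy_U$. At $r_j=0$ the lower coefficients of $F$ are therefore unchanged. The $j$th coefficient is affine in $\rho$, with invertible linear part by Proposition 3.5(2), so we can make it vanish. Both Jacobians are then block triangular and invertible. The implicit function theorem continues this solution to small $r_j>0$.

This gives $F=O(t^{m+2})$, with $\Psi(0)$ arbitrarily close to $\Psi$.

**Step 2: rank at $\eta=0$.** Varying $u_i$ gives the kernel $N[\Psi_i(t)y_{\delta u_i}]$, where $\Psi_i=\Psi(t)/(t+y_{u_i})$. Consider the matrix with rows $M_1(0),M_2(0),M_3(0)$ and $(Q[\Psi_i(0)])_i$.

The cofactors of the three scalar factors span polynomials $f(t)\Psi(t)$ in which $f$ has an arbitrary 2-jet. Write $A_0=A[\Psi(0)]\neq0$. The jets $t$ and $t^2$ give the columns $(0,A_0,*,0)$ and $(0,0,\frac{99}4A_0,0)$. By Proposition 3.5(3), the jet $1$ and the combination $\Psi'$ give an invertible minor in the first and last rows. So the matrix has rank four.

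**Step 3: choosing the fibers.** Perturb all functions except the second copies so that their derivatives at $0$ are nonzero, and restore $F=O(t^{m+2})$ using the second copies. Then perturb the second copies by much less, and restore the equations using the first. Now every $u_i'(0)\ne0$, and the rank is still four.

Up to normalization, the limit kernel does not depend on the lengths in (1). Choose them so widely separated that
$$\sum_{i\in S}L_i^2u_i'(0)\ne0\quad\text{for every nonempty }S.\tag{14}$$
Normalize so that $N_0(t)=N[\Psi(t)]$. By Lemma 3.3 and the implicit function theorem, parameters smooth in $\eta$ preserve $F=O(t^{m+2})$ for small $\eta\ge0$. By (5), $\Phi=O(t^m)$. The condition $c_+\neq0$ also persists.

**Step 4: rank for $\eta>0$.** Fix $\ell\ne0$. The density $\eta^n\Omega$ is smooth in $\eta$, and its integral against every $\delta u$ is $O(\eta^n)$. Hence $\Omega$ is smooth at $\eta=0$, with limit $(\Omega[\Psi_i])_i$. So the $M_j$ are smooth in $\eta$, with the limits used in Step 2. The vector $Q$ need not converge, so we expand it instead.

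Write $\psi=(x-\eta z(\theta,\eta))\,m_0$ with $m_0>0$ smooth. The geodesic equation $\ddot\gamma=\frac\eta2\sum u_i'\dot\theta_i^2$ gives
$$z(\theta,0)=\tfrac14\sum_iu_i'(0)\theta_i^2.$$
Moreover, $z$ is even in $\theta$ and $z(0,\eta)=0$. For $h$ in every $\mathcal S_r$ near $0$, the Cauchy integral has the expansion
$$\int\frac{h(x)\,dx}{x-\epsilon+i0}\sim\sum_{j\ge0}\epsilon^j\,\mathrm{f.p.}\!\int\frac{h\,dx}{x^{j+1}}+\sum_{j\ge0,\pm}C_{j,\pm}(h)\,\epsilon_\pm^{5/2+j}\qquad(\epsilon\to0).$$
Its coefficients and remainders are controlled by the $\mathcal S_r$ norms. This follows from Taylor's theorem on the regular part and, for half-integer $\nu$, from
$$\int_0^1\frac{x^\nu dx}{x-\epsilon+i0}=\sum_{j\geq0}\frac{\epsilon^j}{\nu-j}-\frac{\pi(-\epsilon+i0)^\nu}{\sin\pi\nu}.$$

Apply it to $\eta^nQ$ with $\epsilon=\eta z$. The first sum yields integer powers of $\eta$. Its coefficients are the finite parts of the Taylor coefficients of $\eta^n\sigma_0(x)\Omega(0,x,0)$ at fixed $x\ne0$. It thus contributes $(Q[\Psi_i(0)])_i+O(\eta)$ to $Q$.

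The second sum yields terms $\eta^{5/2+j}\int_\Theta z_\pm^{5/2+j}f\,d\theta$ with $f$ smooth. These integrals are smooth in $\eta$, as a partition of unity shows. Near $\theta=0$, use the Morse lemma with parameters. At any other zero of $z(\cdot,0)$, condition (14) provides a coordinate $\theta_i\notin\{0,\pm L_i\}$, which can be replaced locally by $z$. So the second sum contributes only non-integer powers.

Consequently, the nonzero minor from Step 2 has an asymptotic expansion in powers of $\eta^{1/2}$, with finitely many negative powers and a nonzero coefficient of $\eta^0$. It is therefore nonzero for all small $\eta>0$. ∎

### B.6 Proof of Proposition 3.8

We use the following form of the Nash–Moser theorem (Saint Raymond, 1989).

*Let $\varphi$ be a $C^2$ map from $\{v\in C^\infty(\mathbb T;\mathbb R^4):\|v\|_{3d}<\delta_0\}$ to $C^\infty(\mathbb T;\mathbb R^4)$ with $\varphi(0)=0$. Suppose that, for $s\ge d$,*
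$$\|\varphi(v)\|_s\le C_s(1+\|v\|_{s+d}),\qquad\|\varphi'(v)w\|_{2d}\le C\|w\|_{3d},\qquad\|\varphi''(v)(w,\tilde w)\|_{2d}\le C\|w\|_{3d}\|\tilde w\|_{3d}.$$
*Suppose also that $\varphi'(v)$ has a right inverse $\mathcal R(v)$ with*
$$\|\mathcal R(v)f\|_s\le C_s(\|f\|_{s+d}+\|v\|_{s+d}\|f\|_{2d}).\tag{15}$$
*Then $\varphi(v)=f$ has a smooth solution for every smooth $f$ with $\|f\|_{d_*}$ sufficiently small, where $d_*$ depends only on $d$.*

**Localization.** By Proposition 3.7, there are smooth $e_1,\dots,e_4:\mathbb T\to\mathbb R^n$ with $M_j(t)\cdot e_l(t)=\delta_{jl}$ near $t=0$ and $Q\cdot e_4(0)\ne0$. Write $\Phi[v]$ for the system belonging to $u+\sum v_le_l$, and $\mathsf p_l$ for the symbol belonging to $e_l$.

Let $\Lambda$ be the Fourier multiplier $\mathsf p_4(0,\xi)$ at $v=0$, with its finitely many zeros replaced by $1$. By (8), it is a real isomorphism $H^{s-9/2}\to H^s$. Take $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, put $\zeta_\delta(t)=\zeta(t/\delta)$, and define
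$$\begin{aligned}\varphi_j(v)&=v_j+\zeta_{2\delta}\big(\Phi_j[v]-\Phi_j[0]-v_j\big),\qquad j\le3,\\ \varphi_4(v)&=\Lambda v_4+\zeta_\delta\big(\Phi_4[v]-\Phi_4[0]-\Lambda v_4\big).\end{aligned}$$
The estimates on $\varphi,\varphi',\varphi''$ follow from tameness of the geometry and analyticity of $\mu$ on $\mathcal N$. It remains to prove (15).

By (4) and (5), the fourth row of $\varphi'$ contains tame differential operators of order at most two applied to $\delta\Phi_1,\delta\Phi_2,\delta\Phi_3$. On the support of $\zeta_\delta$, these three variations equal the first three rows. A row operation therefore removes them. Call the resulting operator $\mathcal L(v)$, acting from $(H^{s-9/2})^4$ to $\mathcal Y_s=(H^{s-9/2})^3\times H^s$.

**Inversion at $s=0$.** For any symbol, with $\mathsf p(r,-i\partial)$ denoting the multiplier frozen at $r$,
$$\operatorname{Op}(\mathsf p)w(t)=\mathsf p(0,-i\partial)w(t)+\int_0^t\partial_r\mathsf p(r,-i\partial)w(t)\,dr.\tag{16}$$
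By (7) and Minkowski's inequality, $\zeta_\delta\operatorname{Op}(\mathsf p_l):H^{-9/2}\to L^2$ is bounded uniformly in $\delta$. At $v=0$, both $\zeta_\delta(\operatorname{Op}(\mathsf p_4)-\Lambda)$ and the cut-off smoothing terms in the first three rows have norm $O(\delta^{1/2})$.

So, up to an error $O(\delta^{1/2})$, the operator $\mathcal L(0)$ is lower triangular with diagonal $(I,I,I,\Lambda)$ and uniformly bounded entries. Fix $\delta$ small. By the continuity in Lemma 3.6, $\mathcal L(v)$ is uniformly invertible for small $\|v\|_d$. The same holds along the segment joining it to $\operatorname{diag}(I,I,I,\Lambda)$.

**Higher regularity.** For integers $s\geq1$, Leibniz's rule, (7) and (16) give
$$\|[\partial^s,\mathcal L]w\|_{\mathcal Y_0}\le C_s\sum_{r=0}^{s-1}(1+\|v\|_{s-r+d})\|w\|_{r-9/2}.$$
Indeed, if $j\ge1$ derivatives fall on a symbol, (16) uses $j+1$ of them. By (7) this costs at most $j-1$ orders, while only $s-j$ derivatives fall on $w$. Induction and interpolation now yield
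$$\|w\|_{s-9/2}\le C_s\big(\|\mathcal Lw\|_{\mathcal Y_s}+\|v\|_{s+d}\|\mathcal Lw\|_{\mathcal Y_0}\big),$$
uniformly along the segment. The method of continuity shows that $\mathcal L(v)$ is invertible at every level $s$. Undoing the row operation and enlarging $d$ gives (15).

**Conclusion.** Since $d$ is absolute, so is $d_*$. If $m>d_*$, then $f=-\zeta_{\delta'}\Phi[0]$ tends to zero in $H^{d_*}$ as $\delta'\to0$. Choose $\delta'<\delta$ small and solve $\varphi(v)=f$. On $|t|\le\delta'$ this equation reads $\Phi[v]-\Phi[0]=-\Phi[0]$, so $\Phi[v]=0$ there. ∎
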